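# Short Sketches for Three-Way Similarities Must Leak Higher-Order Similarities

Claude

*Autonomous unpublished manuscript*

## Abstract

The joint distribution of the simhash values of any number of sets is determined by their sizes and pairwise intersections. We ask whether some sketch stops at 3-way intersections in the same way. For sketches that are short compared with the sets, the answer is no, and we determine how close one can come.

Consider $b$-bit sketches with a hidden shared seed and private coins. Require them to distinguish, with constant advantage, two 3-set Venn diagrams that have equal sizes and pairwise intersections, and regions of fixed positive proportions. For sets that are large in terms of $b$, the least possible **leakage** beyond order three, in total variation, is $2^{-\Theta(b)}$ when four sets are sketched. It is $\Theta(1/b)$ for any fixed number of sets from five on. Masked minwise bits attain both rates.

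For fixed $b$ and large random sets, we also classify the orders to which a sketch can be **blind**. The possibilities are all orders from two on, all orders from three on (simhash), all odd orders from three on (1-bit minwise hashing), and any set of such odd orders whose reciprocals have a finite sum.

## 1 Introduction

A sketch is computed once for each set and is then combined with many other sketches. Which similarities it carries is therefore a property of the joint distribution of many sketches. This property matters in at least two settings.

**Publishing co-occurrence data** A data owner may want to release one sketch per word or attribute, so that users can estimate 2-way and 3-way co-occurrences. Longer conjunctions are more revealing, and the owner may not want to release them.

**Choosing a hash function** A system that stores hashed values for one kind of query may later need another kind. It helps to know which orders of similarity can be missing from the stored values, and which always come together.

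### 1.1 What SimHash and Minwise Hashing Cannot See

Li, König and Gui [13] pointed out two blind spots. Simhash [4] keeps the sign of a Gaussian projection, so it carries only pairwise information. On sparse data, 1-bit minwise hashing [3, 12] of three sets carries no information about their 3-way resemblance beyond the pairwise ones, whereas two bits suffice to estimate it.

The first blind spot is also a guarantee: simhash reveals order two and nothing more. We ask whether any sketch gives the same guarantee at order three and, more generally, which blind spots are possible.

### 1.2 Prior Work

**Multi-way sketches** The space needed to estimate multi-way intersections is studied in [15, 20]. These bounds concern what a sketch must retain, and do not address what it can hide.

**Private approximation** Feigenbaum et al. [7] introduced *functional privacy*, the requirement that an approximation reveal no more than the exact answer. General positive results appear in [16], and the privacy of minwise hashing protocols is studied in [14]. We impose such a requirement on sketches that are reused in overlapping triples. The reuse is what makes it impossible to meet.

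**Gaussian behavior** For a real linear projection with i.i.d. entries, the joint cumulant of $m$ projected sets is their intersection size times the $m$-th cumulant of an entry. Marcinkiewicz's theorem [17] says that a cumulant generating function cannot be a polynomial of degree above two. Our lower bounds are a quantitative analogue for arbitrary sketches. The invariance principle [18, 19] shows that functions with low influences essentially see only pairwise correlations. Theorem 2 combines an argument of that kind with a converse in the spirit of dictatorship tests [10].

We know of no earlier bounds on the leakage defined below, and of no classification of blind orders.

### 1.3 Notation

Sets are subsets of a universe $\Omega$ of size $D$. A **$b$-bit sketch** draws a shared seed $\omega$ and maps a set $S$ to a string $Y\in\{0,1\}^b$ with distribution $W_\omega(\cdot\mid S)$. Given $\omega$, the sets are sketched independently. Here $b$ is the total length of the sketch. As with the estimators in [13], the observer uses the sketches and not the seed.

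Let $a_I=|\bigcap_{i\in I}S_i|$. Two $M$-tuples of sets **agree to order $t$** if they have the same $a_I$ for $1\le |I|\le t$. The **leakage beyond order $t$** is

$$\Lambda_{t,M}=\max\ \mathrm{TV}\big((Y_1,\dots,Y_M),\,(Y_1',\dots,Y_M')\big),$$

where TV is total variation distance and the maximum is over pairs of $M$-tuples that agree to order $t$. Simhash has $\Lambda_{2,M}=0$ for every $M$.

A **diagram** is a probability distribution $\mu$ on $\{0,1\}^M$. It is **$\alpha$-positive** if all its entries are at least $\alpha$, and **positive** if this holds for some $\alpha>0$. We use the following notation.

- $\theta_I(\mu)=\mu\{v: v_i=1\text{ for all }i\in I\}$. Two diagrams agree to order $t$ if their $\theta_I$ coincide for $|I|\le t$.
- $P_\mu$ is the distribution of the sketches of $M$ random sets. To generate the sets, pick $n$ distinct random elements of $\Omega$ and give each an independent membership pattern from $\mu$. Any $D\ge n$ is allowed, so both sparse and dense data are covered.
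- For three nonempty sets, $R=|S_1\cap S_2\cap S_3|/|S_1\cup S_2\cup S_3|$, and $T$ is the sum of the three 2-way resemblances.
- $\chi_m(v)=\prod_{i=1}^m(2v_i-1)$. Two diagrams on $m$ sets agree to order $m-1$ exactly when their difference is a multiple of $\chi_m$.

### 1.4 Main Contributions

Suppose a sketch satisfies $\mathrm{TV}(P_\mu,P_{\mu'})\ge\varepsilon$ for two fixed positive 3-set diagrams that agree to order two. This is a weak requirement. The diagrams $(1\pm\chi_3/2)/8$ have resemblances $1/5$ and $1/13$. Hence any sketch that estimates $R$ within $0.05$ with probability $2/3$ qualifies, with $\varepsilon=1/3-o(1)$.

- For $n$ large in terms of $b$ and $\varepsilon$, five sketches leak $\Omega(\varepsilon^2/b)$ beyond order three. Moreover, the sketch cannot stop at any fixed higher order (Theorem 1).
- Under the same conditions, four sketches leak $\varepsilon^2\,2^{-O(b)}$ (Theorem 2).
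- For constant $\varepsilon$, both rates are optimal (Theorem 3 and Corollary 1).

Separately, for fixed $b$ and $n\to\infty$, we determine all possible sets of blind orders (Theorem 4).

Alg. 1 is the sketch that attains the rate $1/b$. It uses **biased minwise bits**. Such a bit is defined by a random permutation of $\Omega$ and independent Bernoulli$(1/4)$ labels on the elements. Its value $h(S)$ is the label of the first element of $S$, and $h(\emptyset)=0$.

---

**Algorithm 1** Masked minwise hashing on an $L\times L\times L$ grid.

---

**Shared seed:** Independently for each cell $z\in[L]^3$, draw a biased minwise bit $h_z$ and three mask bits $\sigma_{z,1},\sigma_{z,2},\sigma_{z,3}$, uniform subject to having XOR zero.

**Sketching a set $S$:**

1) Privately choose a uniform axis $\rho\in\{1,2,3\}$ and a uniform level $\beta\in[L]$.
2) Store $(\rho,\beta)$. For each cell of the plane $z_\rho=\beta$, store $h_z(S)\oplus\sigma_{z,\rho}$.

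**Estimation from three sketches:**

1) If the axes are not all different, set $X=0$.
2) Otherwise the planes meet in one cell. Set $X=(-1)^e$, where $e$ is the XOR of the three bits stored for that cell.
3) Estimate $R$ by $(1+3T-36X)/6$, averaged over independent copies. The value $T$ can be estimated from the set sizes and simhash, which add no leakage beyond order two.

---

## 2 The Basic Probability Analysis

We absorb the list of $n$ chosen elements into $\omega$ and view sets as vectors in $\{0,1\}^n$. Expectations include $\omega$ unless it is conditioned on.

Let $N=N_\tau$ be the operator on measures that flips each bit independently with probability $\tau\in(0,1/2)$. Both $N$ and $N^{-1}$ commute with taking marginals, so they preserve agreement to any order. We use two facts.

**(F1)** *If $\mu$ is an $\alpha$-positive diagram on $M$ sets and $\tau=\alpha/(4M)$, then $\mu=N\nu$ for a diagram $\nu$.* On one bit, $N^{-1}=\mathrm{id}+\frac{\tau}{1-2\tau}(\mathrm{id}-\mathrm{flip})$. Hence $\|N^{-1}\mu-\mu\|_\infty\le(1-2\tau)^{-M}-1\le\alpha$.

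**(F2)** *If $\lambda$ is a diagram on $m$ sets and $|u|\le\tau^m/2$, then $N(\lambda+u\chi_m)$ is a $(\tau^m/2)$-positive diagram.* This holds because $N\lambda\ge\tau^m$ and $N\chi_m=(1-2\tau)^m\chi_m$.

Let $Z$ be a $\tau$-noisy copy of $s\in\{0,1\}^n$. For fixed $\omega$, put $V(y\mid s)=\mathbf E_Z\,W_\omega(y\mid Z)$. Whenever $N\nu$ is a diagram, even if $\nu$ is signed,

$$P_{N\nu}(y)=\mathbf E_\omega\sum_{s_1,\dots,s_M}\ \prod_{x=1}^n\nu(s_{1,x},\dots,s_{M,x})\prod_{i=1}^M V(y_i\mid s_i).\tag{1}$$

Write $\Delta_xf(s)=f(s^{x\to1})-f(s^{x\to0})$ and $\Delta_U=\prod_{x\in U}\Delta_x$. Expanding the product over $x$ in (1) gives

$$P_{N(\lambda+u\chi_m)}(y)=\sum_{U\subseteq[n]}u^{|U|}\ \mathbf E_\lambda\prod_{i=1}^m\Delta_UV(y_i\mid s_i).\tag{2}$$

Under $\mathbf E_\lambda$, the columns $(s_{1,x},\dots,s_{m,x})$ are independent with distribution $\lambda$.

We measure the effect of element $x$ by

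$$\ell_x(s,y)=\frac{\Delta_xV(y\mid s)}{V(y\mid s)},\qquad \delta_x(s)=\sum_y|\Delta_xV(y\mid s)|\le2,\qquad A_j(p)=\sum_x\mathbf E\,\delta_x(s)^j .$$

In $A_j(p)$, the coordinates of $s$ are independent Bernoulli$(p)$. If $V(y\mid s)$ vanishes for one $s$, it vanishes for all $s$, and we set $\ell_x(s,y)=0$.

The first lemma follows the entropy proof of the level-one inequality [11].

**Lemma 1** *Let $K=b/\tau^2$. For every $\omega$ and $s$,*

$$\sum_x\delta_x(s)^2\le\sum_x\sum_yV(y\mid s)\,\ell_x(s,y)^2\le K .$$

**Proof.** The first inequality is Cauchy–Schwarz. For the second, let $Y$ be the sketch of $Z$. The probability of $Y=y$ is an affine function of $\mathbf EZ_x$, with slope $\mathrm{Cov}(Z_x,1\{Y=y\})/(\tau(1-\tau))$. The difference $\Delta_xV(y\mid s)$ is $1-2\tau$ times this slope. Therefore

$$|\ell_x(s,y)|\le\tau^{-1}\,\big|\mathbf E[Z_x\mid Y=y]-\mathbf EZ_x\big|.$$

By Pinsker's inequality, $\mathbf E\,\ell_x(s,Y)^2\le\tau^{-2}I(Z_x;Y)$. The $Z_x$ are independent, so $\sum_xI(Z_x;Y)\le I(Z;Y)\le b$. ∎

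**Lemma 2** *Let $\nu,\nu'$ be diagrams with the same one-bit means $p_1,\dots,p_M$. Then*

$$\mathrm{TV}(P_{N\nu},P_{N\nu'})\le\sum_{|I|\ge2}|\theta_I(\nu)-\theta_I(\nu')|\ \max_iA_{|I|}(p_i).$$

**Proof.** By inclusion–exclusion, $\nu=\sum_I\theta_I(\nu)e_I$, where $e_I(v)=\prod_{i\in I}(2v_i-1)\prod_{i\notin I}(1-v_i)$. At any diagram between $\nu$ and $\nu'$, the derivative of (1) in the direction $e_I$ is

$$\sum_x\mathbf E\prod_{i\in I}\Delta_xV(y_i\mid s_i)\prod_{i\notin I}V(y_i\mid s_i^{x\to0}).$$

Its $\ell_1$ norm in $y$ is at most $\sum_x\mathbf E\prod_{i\in I}\delta_x(s_i)$. By Hölder's inequality this is at most $\max_iA_{|I|}(p_i)$. Integrate along the segment. ∎

The next lemma passes from random sets to fixed sets whose low-order intersections are exactly equal. It is proved in Appendix A.

**Lemma 3** *If two $\alpha$-positive diagrams $\mu,\mu'$ on $M$ sets agree to order $t\ge2$, then*

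$$\Lambda_{t,M}\ge\mathrm{TV}(P_\mu,P_{\mu'})-C\,b\,n^{-1/4},$$

*where $C$ depends only on $\alpha$ and $M$.*

## 3 The Lower Bounds on Leakage

### 3.1 Five or More Sets

**Theorem 1** *Let $\mu,\mu'$ be $\alpha$-positive diagrams on three sets that agree to order two. For a $b$-bit sketch, let $\varepsilon=\mathrm{TV}(P_\mu,P_{\mu'})$. Then for every positive multiple $m$ of four,*

$$\Lambda_{m-1,\,m+1}\ \ge\ c\,\frac{\varepsilon^{m-2}}{b^{m-3}}-C\,b\,n^{-1/4},$$

*where $c,C>0$ depend only on $\alpha$ and $m$. In particular, $\Lambda_{3,5}\ge c\,\varepsilon^2/b-Cbn^{-1/4}$.*

The proof applies the 3-way test to several triples that share one set, and multiplies the answers. Gluing copies to obtain even powers is the idea of reflection positivity, as in [9].

**Proof.** Number the sets $0,1,2$. Let $\Phi(y_0,y_1,y_2)\in[0,1]$ be a test whose means under $P_\mu$ and $P_{\mu'}$ differ by $\varepsilon$. By (F1), $\mu=N\nu$ and $\mu'=N\nu'$, where $\nu'-\nu=\kappa\chi_3$ and $|\kappa|\le1$. By (2) and the mean value theorem, some diagram $\nu^*$ between $\nu$ and $\nu'$ satisfies

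$$\Big|\sum_x\mathbf E_{\nu^*}\sum_y\Phi(y)\prod_{i=0}^2\Delta_xV(y_i\mid s_i)\Big|\ge\varepsilon.\tag{3}$$

*Step 1: removing the shared set.* For $U\subseteq[n]$ define

$$g_U(\omega,s_0,y_0)=\mathbf E_{\nu^*}\Big[\sum_{y_1,y_2}\Phi(y_0,y_1,y_2)\,\Delta_UV(y_1\mid s_1)\,\Delta_UV(y_2\mid s_2)\ \Big|\ \omega,s_0\Big].$$

Draw $y_0$ from $V(\cdot\mid s_0)$, and put $G_j=\sum_x\mathbf E|g_{\{x\}}|^j$. The sum in (3) equals $\sum_x\mathbf E[\ell_x(s_0,y_0)\,g_{\{x\}}]$. Lemma 1 and Cauchy–Schwarz give

$$G_2\ge\varepsilon^2/K,\qquad G_1\le\mathbf E\sum_x\delta_x(s_1)\delta_x(s_2)\le K .$$

Let $r=m/2$, which is even. Hölder's inequality gives $G_2^{\,r-1}\le G_1^{\,r-2}G_r$. Hence

$$G_r\ge\varepsilon^{m-2}/K^{m-3}.\tag{4}$$

*Step 2: gluing $r$ triples.* For $v_0\in\{0,1\}$ and $v^1,\dots,v^r\in\{0,1\}^2$, let

$$\lambda_u(v_0,v^1,\dots,v^r)=\nu_0^*(v_0)\Big[\prod_{j=1}^r\nu^*(v^j\mid v_0)+u\prod_{j=1}^r\chi_2(v^j)\Big],$$

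where $\nu_0^*$ is the marginal of set $0$. Let $0\le u\le\tau^m/2$. Applying (F2) to the bracket shows that $N\lambda_u$ is a $(\tau^{m+1}/2)$-positive diagram on $m+1$ sets. Summing out any one of the $m$ outer bits removes the term containing $u$. All these diagrams therefore agree to order $m-1$.

Let $\Psi=\prod_{j=1}^r\Phi(y_0,y^j)$, where $y^j$ is the $j$-th pair of outer sketches. Insert $\lambda_u$ into (1) and expand over the set $U$ of elements that take the second term of the bracket. Given $\omega$, $s_0$, $y_0$ and $U$, the sum factors over the $r$ pairs, and each pair contributes $g_U$. The mean of $\Psi$ under $P_{N\lambda_u}$ is thus

$$\sum_{U\subseteq[n]}u^{|U|}\,\mathbf E\,g_U^{\,r}.$$

Every term is nonnegative because $r$ is even. So the means at $u=\tau^m/2$ and $u=0$ differ by at least $\tau^mG_r/2$. Now apply (4) and Lemma 3. ∎

The argument for random sets works for any test $\Phi$, with $\varepsilon$ replaced by its advantage. For five sets, $\Psi$ only runs $\Phi$ twice. If the 3-way test is efficient, this leakage therefore cannot be hidden by computational assumptions.

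### 3.2 Four Sets

Four sets leave no room for two triples that share exactly one set. We use the collision probability instead. This loses a factor exponential in $b$, but it applies to every even order.

**Theorem 2** *Let $\mu,\mu'$ be $\alpha$-positive diagrams on $M$ sets that agree to order two. For a $b$-bit sketch, let $\varepsilon=\mathrm{TV}(P_\mu,P_{\mu'})$. Then for every even $m\ge4$,*

$$\Lambda_{m-1,\,m}\ \ge\ c\,\varepsilon^{m-2}\,2^{-mb}-C\,b\,n^{-1/4},$$

*where $c,C>0$ depend only on $\alpha$, $M$ and $m$.*

**Proof.** Let $\lambda$ be the distribution of $(v,\dots,v)\in\{0,1\}^m$, where $v$ is Bernoulli$(p)$. By (2), under the diagram $N(\lambda+u\chi_m)$,

$$\mathbf{Pr}_u(Y_1=\dots=Y_m)=\sum_Uu^{|U|}\sum_y\mathbf E\,\big(\Delta_UV(y\mid s)\big)^m .$$

For even $m\ge2$ all terms are nonnegative. Also $\delta_x(s)^m\le2^{(m-1)b}\sum_y|\Delta_xV(y\mid s)|^m$. Hence, for any $\tau$ and $p$, the choice $u=\tau^m/2$ gives

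$$\mathbf{Pr}_u(Y_1=\dots=Y_m)-\mathbf{Pr}_0(Y_1=\dots=Y_m)\ \ge\ u\,2^{-(m-1)b}A_m(p).\tag{5}$$

Now choose $\tau$ by (F1). In Lemma 2 only the terms with $|I|\ge3$ remain, and $A_j\le2^{j-3}A_3$ for $j\ge 3$. Thus

$$\varepsilon\le3^M\max_iA_3(p_i).\tag{6}$$

For $m\ge4$, Hölder's inequality and Lemma 1 give

$$A_3^{\,m-2}\le A_2^{\,m-3}A_m\le K^{m-3}A_m.\tag{7}$$

Take $p$ to be the maximizing $p_i$, and note that $b^{m-3}=O(2^b)$. The theorem follows from (5)–(7), (F2) and Lemma 3. ∎

## 4 Attaining the Lower Bounds Using Minwise Bits

For four sets we use the following **shared-bit variant** of Alg. 1.

- The seed contains one biased minwise bit $h$ and $J$ grids of side $L=2$, with independent masks.
- A set chooses one uniform axis for all the grids, and an independent uniform level in each grid.
- It privately splits $h(S)$ into $J$ bits, uniform subject to having XOR $h(S)$. In grid $j$ it uses the $j$-th share in place of every $h_z(S)$.
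- For three sketches with different axes, $e$ is the XOR over the $J$ meeting cells, and $X$ is defined as before.

Masks with sum zero are standard in private simultaneous message protocols [8]. Sharing a secret across rounds of random choices is used in traitor tracing [5] and in robust conditional disclosure of secrets [1].

**Theorem 3** *For both sketches and any three nonempty sets, $\mathbf EX=(1+3T-6R)/36$. Furthermore:*

*(a) Alg. 1 uses $L^2+\lceil\log_2 3L\rceil$ bits and has $\Lambda_{3,M}\le M^4/(72L^2)$ for every $M$.*

*(b) The shared-bit variant uses $5J+2$ bits and has $\Lambda_{3,4}\le2^{-J}$.*

**Proof.** The axes are all different with probability $2/9$. In that case the masks cancel, and $e$ is the XOR of the values of one biased minwise bit on the three sets. The three first elements are distinct with probability $1-T+2R$. The conditional mean of $(-1)^e$ is $1/8$ if they are distinct and $1/2$ otherwise. This gives $\mathbf EX$.

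To bound the leakage, condition on all axes and levels, whose distribution does not depend on the sets. The distribution of the stored bits is determined by the *biases* $\mathbf E(-1)^{\text{sum of the selected bits}}$, over all selections of stored bits. The only linear relation among the three masks of a cell is that their sum is zero. So a bias vanishes unless the following holds.

$(*)$ In every cell, the numbers of selected bits from the three axes have the same parity.

*(a)* Suppose that at most one pair of sets chose the same plane. Then in each cell the three numbers in $(*)$ are at most $2,1,1$, in some order. Equal parity leaves only $(0,0,0)$, $(2,0,0)$ and $(1,1,1)$.

The cells are independent. Every bias is therefore zero or a product of factors $\mathbf E(-1)^{\sum_{i\in I}h_z(S_i)}$ with $|I|\le3$. The distribution of a minwise bit is invariant under permutations of $\Omega$, so these factors depend only on intersections of order at most three.

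Two given distinct pairs of sets both collide with probability $(3L)^{-2}$. There are at most $M^4/8$ choices of two pairs, which proves (a).

*(b)* Averaging over the shares shows that a nonzero bias needs a second condition: for each set, the number of its selected bits has the same parity in all $J$ grids. Let $I$ consist of the sets for which this parity is odd. When both conditions hold, the bias is $\mathbf E(-1)^{\sum_{i\in I}h(S_i)}$. It suffices to bound the probability that some such selection has $|I|=4$.

Suppose there is one. Summing $(*)$ over a grid shows that the numbers of sets on the three axes have equal parity. They add up to four, so they are all even and some axis is unused. Then all the numbers in $(*)$ are even.

Now take any plane, and sum the numbers for its axis over its cells. Each set that chose this plane contributes an odd amount. So every plane in every grid was chosen by an even number of sets. Changing one level in a grid destroys this property in that grid. It therefore holds in all $J$ grids with probability at most $2^{-J}$. ∎

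**Corollary 1** *Fix distinct positive diagrams $\mu,\mu'$ on three sets that agree to order two. Fix $\varepsilon\in(0,1)$ and $M\ge4$. Let $\Lambda^*$ be the infimum of $\Lambda_{3,M}$ over $b$-bit sketches with $\mathrm{TV}(P_\mu,P_{\mu'})\ge\varepsilon$. There is a constant $C$ such that, for all large $b$ and all $D\ge n$,*

$$\Lambda^*=\begin{cases}2^{-\Theta(b)}&\text{if } M=4\text{ and } n\ge2^{Cb},\\[2pt] \Theta(1/b)&\text{if } M\ge5\text{ and } n\ge Cb^8.\end{cases}$$

**Proof.** Appending empty sets shows that $\Lambda_{3,M}$ is nondecreasing in $M$. The lower bounds then follow from Theorems 1 and 2.

For the upper bounds, note that $T$ and $R$ concentrate as $n$ grows. The limit of $T$ is the same for both diagrams. The limit of $R$ is $\theta_{123}/(\theta_{123}+\gamma)$, where $\gamma=\sum_i\theta_i-\sum_{i<j}\theta_{ij}>0$ is common to both. So the two limits of $R$ differ.

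A constant number of independent copies of either sketch therefore has advantage at least $\varepsilon$. Leakage is subadditive over independent copies. Take $J=\Theta(b)$ or $L=\Theta(\sqrt b)$ in Theorem 3. ∎

## 5 Classifying the Blind Orders

Fix $b$, and consider a sequence of $b$-bit sketches indexed by $n$, with any $D=D_n\ge n$. Call it **blind at order $m\ge2$** if $\mathrm{TV}(P_\mu,P_{\mu'})\to0$ for all positive diagrams $\mu,\mu'$ on $m$ sets that agree to order $m-1$.

**Theorem 4** *A set $B$ is the set of blind orders of such a sequence if and only if it is one of the following:*

1. *$\{2,3,4,\dots\}$;*
2. *$\{3,4,5,\dots\}$;*
3. *$\{3,5,7,\dots\}$;*
4. *any set of odd integers $m\ge3$, possibly empty, with $\sum_{m\in B}1/m<\infty$.*

*Every case occurs with $b=1$. In cases 1 and 2, $\mathrm{TV}(P_\mu,P_{\mu'})\to0$ for all positive diagrams, on any fixed number of sets, that agree to order two.*

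We use the Müntz–Szász theorem [21, Theorem 15.26]. For exponents $0<q_1<q_2<\cdots$, it says that the span of $1,w^{q_1},w^{q_2},\dots$ is dense in $C[0,1]$ exactly when $\sum_j1/q_j=\infty$.

### 5.1 No Other Sets Occur

Suppose $B$ contains an even $m$. By (5), $A_m(p)\to0$ for all fixed $\tau$ and $p$. Then $A_3(p)\to0$, by (7) if $m\ge4$ and by $A_3\le2A_2$ if $m=2$. Now (6) gives the last statement of the theorem, and $B$ is as in case 1 or 2.

It remains to show that if $B$ consists of odd numbers and $\sum_{m\in B}1/m=\infty$, then $B$ contains every odd $k\ge3$.

*Step 1: blindness makes derivatives vanish.* We claim that for $m\in B$, any $\tau$, any diagram $\lambda$ on $m$ sets and any $y$,

$$\sum_x\mathbf E_\lambda\prod_{i=1}^m\Delta_xV(y_i\mid s_i)\longrightarrow0.\tag{8}$$

The left side is $F_n'(0)$, where $F_n(u)$ is the polynomial (2). By blindness and (F2), $F_n(u)-F_n(0)\to0$ for each $|u|\le\tau^m/2$. By Taylor's theorem, it suffices to bound $F_n''$ on this interval, uniformly in $n$.

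Use (F1) to write the diagram at $u$ as $N_{\tau'}\nu$, with a fixed $\tau'<\tau$ and a diagram $\nu$. Let $V'$ be defined like $V$, with noise $\tau'$. Applying (2) at $\nu$ gives

$$|F_n''(u)|\le2\sum_{|U|=2}\mathbf E_\nu\prod_i|\Delta_UV'(y_i\mid s_i)|.$$

Let $\xi_x$ be $Z_x$ standardized to mean zero and variance one. The slope formula in Lemma 1, applied twice, shows that $\Delta_{\{x,x'\}}V'(y\mid s)$ is a constant depending on $\tau'$ times $\mathbf E_Z[W_\omega(y\mid Z)\xi_x\xi_{x'}]$. Bessel's inequality gives $\sum_{|U|=2}(\Delta_UV')^2=O(1)$. Apply Cauchy–Schwarz to two factors and bound each other factor by 2. This proves (8).

*Step 2: from many odd orders to all of them.* Fix an odd $k\ge3$, a noise rate $\tau$, a diagram $\nu$ on $k$ sets, and strings $y_1,\dots,y_k$. For signs $e\in\{\pm1\}^k$, put

$$\psi_x=\frac1k\sum_{i=1}^ke_i\,\Delta_xV(y_i\mid s_i)\in[-1,1].$$

By Lemma 1, $\sum_x\mathbf E_\nu\psi_x^2\le K$. For $m\in B$, expand $\psi_x^m$. Each monomial has the form in (8), with $\lambda$ obtained from $\nu$ by selecting and repeating coordinates. Thus $\sum_x\mathbf E_\nu\psi_x^m\to0$.

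Let $\gamma>0$. By the Müntz–Szász theorem, some finite combination $Q(w)$ of the powers $w^{m-2}$, $m\in B$, is within $\gamma$ of $w^{k-2}$ on $[0,1]$. No constant term is needed, because all these functions vanish at zero. They are odd, so the approximation holds on $[-1,1]$. Hence $|\psi_x^k-\psi_x^2Q(\psi_x)|\le\gamma\psi_x^2$, and

$$\limsup_n\Big|\sum_x\mathbf E_\nu\psi_x^k\Big|\le\gamma K .$$

Since $\gamma$ is arbitrary, this sum tends to zero. Multiply it by $\prod_ie_i$ and add over all $e$. Only the monomial containing every index survives, so (8) holds at order $k$.

Finally, take two positive diagrams on $k$ sets that agree to order $k-1$, and write them as $N\nu$ and $N\nu'$. Along the segment between them, the derivative of the probability of $y$ tends to zero pointwise. It is bounded by $K$, by Lemma 1. Dominated convergence gives $k\in B$. ∎

### 5.2 Every Listed Set Occurs

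We use one-bit sketches with values $\pm1$. The distribution of $m$ such sketches is determined by the moments $\mathbf E\prod_{i\in I}Y_i$. A moment with $|I|<m$ depends only on a lower-order marginal of the diagram. So blindness at order $m$ concerns only $\mathbf E\prod_{i=1}^mY_i$.

**Case 1.** Use a constant sketch.

**Case 2.** Use simhash. It is blind at every $m\ge3$ by Lemma 3. Its collision probability varies with the angle between two sets, so it is not blind at order two.

**Case 3.** Use 1-bit minwise hashing, in the form that returns an independent fair sign attached to the first element. Reversing all signs shows that every odd moment is zero.

For four sets, the product moment is the probability that every first element is shared by an even number of sets. Take $\mu=\frac1{16}+u\chi_4$, whose 2-way resemblances are all $1/3$. Conditioning on the first element of the union shows that the moment tends to

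$$\frac{\mu(1111)+\frac13\sum_{|v|=2}\mu(v)}{1-\mu(0000)}=\frac{3(1+16u)}{15-16u}.$$

This depends on $u$, so $4\notin B$. By Section 5.1, $B=\{3,5,7,\dots\}$.

**Case 4.** We first construct a random $\eta\in[-1,1]$ such that, for $m\ge2$, $\mathbf E\eta^m=0$ exactly when $m\in B$. Following the proof in [21], let

$$f(z)=\frac1{(z+2)^2}\prod_{m\in B}\frac{m-z}{m+2+z}.$$

The product converges for $\mathrm{Re}\,z>-2$, and its zeros there are exactly $B$. Its factors have modulus at most one for $\mathrm{Re}\,z\ge-1$. For $\mathrm{Re}\,z>-1$, Cauchy's formula gives

$$f(z)=\frac1{2\pi}\int_{\mathbb R}\frac{f(-1+is)}{1+z-is}\,ds=\int_0^1w^z\varphi(w)\,dw,\qquad\varphi(w)=\frac1{2\pi}\int_{\mathbb R}f(-1+is)\,w^{-is}\,ds .$$

The function $\varphi$ is real, bounded and not almost everywhere zero. Draw $w$ with density proportional to $|\varphi|$, and set $\eta=w\,\mathrm{sign}\,\varphi(w)$. The even moments of $\eta$ are positive, and its odd moments are $f(m)/\|\varphi\|_1$.

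Let the seed consist of $\eta$ and an independent sample $H$, which contains each element of $\Omega$ independently with probability $1/n$. Sketch $S$ by a private random sign with mean $\eta\cdot1\{S\cap H=\emptyset\}$. Then

$$\mathbf E\prod_{i=1}^mY_i=\mathbf E\eta^m\,\Big(1-\frac{1-\mu(0\cdots0)}n\Big)^n\longrightarrow\mathbf E\eta^m\;e^{\mu(0\cdots0)-1}.$$

Adding a nonzero multiple of $\chi_m$ changes $\mu(0\cdots0)$. The sketch is therefore blind at order $m$ exactly when $m\in B$. ∎

## 6 Conclusion

Among short sketches of large sets, the guarantee that simhash gives at order two has no counterpart at order three. A sketch with constant 3-way advantage on positive diagrams can make the leakage of four sketches exponentially small in its length $b$. With five sketches, the best possible leakage is of order $1/b$.

The two blind spots noted in [13] are the only large ones. For fixed $b$, a sketch that is not blind everywhere has the blind orders of simhash, those of 1-bit minwise hashing, or a set of odd orders with summable reciprocals.

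**Future work**: We have matched the bound $\varepsilon^2/b$ only for constant $\varepsilon$, and we have not determined the optimal exponent of $b$ beyond order three. Our constructions need a hidden seed, and the best leakage with a public seed remains open.

## A From Random Sets to Fixed Sets

**Proof of Lemma 3.** All constants depend only on $\alpha$ and $M$. The counts $a=(a_I)_{1\le|I|\le t}$ have equal means under the two diagrams, but their covariances may differ. We hide this difference by perturbing both diagrams slightly.

Let $\zeta_I$, for $2\le|I|\le t$, be independent centered normal variables of variance $n^{-1/2}$. Put $\zeta_I=0$ for all other $I$. Define $\mu_\zeta$ by $\theta(\mu_\zeta)=\theta(\mu)+\zeta$, and define $\mu'_\zeta$ in the same way. Outside an event of probability $O(n^{-1/2})$, both are $(\alpha/2)$-positive diagrams. On that event we use $\mu$ and $\mu'$ instead. We first draw $\zeta$ and then draw the sets.

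*The sketches change little.* The perturbation preserves one-bit means. By (F1), Lemma 2 and the bound $A_j\le2^{j-2}K$, it moves each sketch distribution by $O(b\,\mathbf E\|\zeta\|)=O(bn^{-1/4})$ in total variation.

*The counts become close.* We use the multinomial local limit theorem in its $\ell_1$ form (see [2, §22] and [6]). For a fixed number of cells with probabilities bounded below, the multinomial probabilities differ from the matching normal density at the integer points by $O(n^{-1/2})$ in total.

The vector of all $a_I$ is the image of the counts of the nonzero patterns under an integer matrix of determinant $\pm1$. Given $\zeta$, the distribution of $a$ is therefore within $O(n^{-1/2})$ of

$$\mathcal N\big(n(\theta+\zeta),\ n\Sigma_{\mu_\zeta}\big)\quad\text{rounded to the nearest integer point.}$$

Here $\Sigma_\mu$ is the covariance matrix of $(\prod_{i\in I}v_i)_{1\le|I|\le t}$ under $\mu$. It is Lipschitz in $\mu$, and its eigenvalues are bounded above and away from zero. Replacing $\Sigma_{\mu_\zeta}$ by $\Sigma_\mu$ thus costs $O(\|\zeta\|)$ in total variation. After averaging over $\zeta$, the distribution of $a$ is within $O(n^{-1/4})$ of the rounding of

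$$\mathcal N\big(n\theta,\ n\Sigma_\mu+n^{3/2}\Pi\big),$$

where $\Pi$ projects onto the coordinates with $|I|\ge2$.

Center this normal vector. Divide the singleton coordinates by $n^{1/2}$ and the others by $n^{3/4}$. The covariance becomes $\mathrm{diag}(\Sigma^{(1)},\mathrm{Id})+O(n^{-1/4})$, where $\Sigma^{(1)}$ is the covariance matrix of $(v_1,\dots,v_M)$. Since $t\ge2$, this matrix is the same for $\mu$ and $\mu'$. The two count vectors are therefore within $O(n^{-1/4})$ in total variation.

*Coupling.* Couple the two tuples of sets so that their count vectors coincide except with probability $O(n^{-1/4})$. When they coincide, the tuples agree to order $t$, so their sketch distributions are within $\Lambda_{t,M}$. Convexity of total variation and the triangle inequality complete the proof. ∎
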